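\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Normal}{\mathcal N}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Breakdown Thresholds for Robust Distributed Principal Component Analysis without an Eigengap}
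\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Median aggregation of node-level principal subspaces withstands any fixed fraction of corrupted nodes below one half, provided that an eigengap makes the honest reports cluster. We determine what any aggregation rule can achieve without an eigengap. The dimension $p$ and rank $r$ are fixed, accuracy is measured by lost explained variance, and $h=\max(r,p-r)+1$. If honest subspaces are only known to lose at most $\eps$, and a fraction $\eta$ of the reports is arbitrary, the best guarantee has order $\eps$ for $\eta<1/p$, order $\sqrt\eps$ for $1/p\le\eta<1/h$, and order one for $\eta\ge1/h$. The threshold $1/h$ persists when nodes report the exact sample mean and principal subspace of $b$ observations with bounded fourth moment. The optimal high-confidence rate is then $b^{-1/2}$ for $0<\eta<1/h$, and no rule is uniformly consistent for $\eta>1/h$. The upper bounds come from a centerpoint theorem on the Grassmann manifold. In a Gaussian example with tied eigenvalues, the product-manifold median fails for every $\eta>0$, whatever scale is used.
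\end{abstract}

\section{Introduction}\label{sec:intro}

In one-shot distributed principal component analysis (PCA), each of $K$ nodes summarizes $b$ observations in $\R^p$, and a server combines the summaries \citep{garber,fan}. When some nodes may be corrupted, the usual remedy is a median in the spirit of \citet{minsker}. \citet{you} lets node $k$ report its mean $\widehat\mu_k$ and its leading $r$-dimensional subspace $\widehat\U_k$, and proposes
\begin{equation}\label{eq:median}
(\widetilde\mu_\alpha,\widetilde\U_\alpha)\in\argmin_{(\mu,\U)\in\R^p\times\Gr(r,p)}\sum_{k=1}^K\bigl\{\alpha\|\mu-\widehat\mu_k\|^2+(2-\alpha)d_{\Gr}(\U,\widehat\U_k)^2\bigr\}^{1/2},
\end{equation}
where $d_{\Gr}$ is the geodesic distance. Theorems 11, 12 and 14 of that paper give a good-node lemma, a failure probability exponentially small in $K$, and a breakdown fraction of one half at every scale. A weak eigengap is handled by calibrating $\alpha$ toward two.

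These guarantees rest on most reports lying in one small ball. Other robust aggregators of subspaces share this feature. \citet{singh} tolerate any constant fraction of bad nodes below one half. \citet{charisopoulos} prove a guarantee below $1/12$ and report numerical evidence for one half. Both assume an eigengap that dominates the node-level noise.

Without such a gap, honest subspaces can be far apart. PCA is nevertheless well posed, because each of them explains nearly the maximal amount of variance \citep{reiss}. We ask whether the server can retain this property. The answer is governed by two thresholds, $1/p$ and $1/h$, where
\begin{equation}\label{eq:h}
h=\max(r,p-r)+1.
\end{equation}
Treating $p$ as fixed, we prove the following.
\begin{enumerate}
\item Suppose that honest reports are only known to lose at most $\eps$ of explained variance. The best worst-case guarantee is of order $\eps$ below corruption fraction $1/p$, of order $\sqrt\eps$ from $1/p$ up to $1/h$, and of order one from $1/h$ onward. The boundaries are exact for every $K$.

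\item Suppose that honest nodes report their exact sample mean and sample principal subspace, and that the fourth moment is bounded. The optimal high-confidence rate is $b^{-1/2}$ at each positive corruption fraction below $1/h$. Above $1/h$, no function of the reports is uniformly consistent.

\item If only a bounded cluster of eigenvalues can be nearly tied at the rank cut, the threshold depends on the size of that cluster. For $p\ge3$, one possible tie gives the threshold $1/3$. Here the lower bound requires the guaranteed separation of the remaining eigenvalues to be a sufficiently small constant.

\item For Gaussian data in $\R^3$ with one tie, the estimator \eqref{eq:median} is inconsistent at every positive corruption fraction, simultaneously for all $\alpha\in(0,2)$.
\end{enumerate}

Thresholds equal to the reciprocal of a Helly number are familiar from the centerpoint theorem \citep{rado} and from Byzantine agreement \citep{vaidya,nowak}, and we borrow their counting argument. That argument concerns exact membership. For subspaces, exact and approximate membership turn out to have different Helly numbers, $h$ and $p$, and this produces the square-root regime. Dimension-dependent thresholds also occur in robust subspace recovery \citep{hardt,maunu}. There the target is a single subspace containing the inliers, whereas here the acceptable answers need not be close to one another. \citet{chenlee} obtain gap-free guarantees for distributed PCA using several rounds and no corrupted nodes. To our knowledge, the thresholds above have not appeared before.

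Section~\ref{sec:framework} fixes the loss and the assumptions. Section~\ref{sec:deterministic} solves the deterministic problem, and Section~\ref{sec:sample} treats sample PCA and the product median. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Robust distributed PCA without an eigengap}\label{sec:framework}

\subsection{PCA target and excess risk}

Let $1\le r<p$. Write $P_\U$ for the orthogonal projector onto $\U\in\Gr(r,p)$ and $P_\U^\perp=I-P_\U$. Matrix norms are operator norms unless marked otherwise. For a symmetric matrix $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $u_j$, the excess risk of $\U$ is
\[
\Ex_\Sigma(\U)=\sum_{j\le r}\lambda_j-\tr(P_\U\Sigma).
\]
Since $\sum_{j\le r}\|P_\U^\perp u_j\|^2=\sum_{j>r}\|P_\U u_j\|^2$, every $\lambda\in[\lambda_{r+1},\lambda_r]$ gives the decomposition into nonnegative terms used by \citet{reiss},
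\begin{equation}\label{eq:decomp}
\Ex_\Sigma(\U)=\sum_{j\le r}(\lambda_j-\lambda)\|P_\U^\perp u_j\|^2+\sum_{j>r}(\lambda-\lambda_j)\|P_\U u_j\|^2 .
\end{equation}
With a fixed eigengap, the excess risk is comparable to the squared Grassmann distance from the principal subspace. Without one, it does not penalize choices among tied directions.

\subsection{Node reports and assumptions}

In Section~\ref{sec:sample}, node $k$ computes its sample mean $\widehat\mu_k$, its centered sample covariance $\widehat\Sigma_k$ with divisor $b$, and a leading $r$-dimensional eigenspace $\widehat\U_k$ of $\widehat\Sigma_k$. Sample ties are broken by a fixed rule. An \emph{aggregator} is any measurable, possibly randomized, map from the $K$ reported pairs to $\Gr(r,p)$.

\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*),leftmargin=2.7em]
\item\label{A1} \textit{Moments.} The $Kb$ observations are independent copies of a vector $X$ with covariance $\Sigma$ and $\E\|X-\E X\|^4\le1$.
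\item\label{A2} \textit{Corruption.} At most $\eta K$ of the pairs $(\widehat\mu_k,\widehat\U_k)$ are replaced by arbitrary pairs, where $\eta<1/2$. The replacement may depend on all the data.
\item\label{A3} \textit{Cluster at the rank cut.} For given integers $1\le s\le r$ and $1\le t\le p-r$ and a given $\Delta\in(0,1]$,
\[
\lambda_{r-s}-\lambda_{r+1}\ge\Delta\ \text{ if }s<r,\qquad \lambda_r-\lambda_{r+t+1}\ge\Delta\ \text{ if }t<p-r .
\]
\end{enumerate}
Condition \ref{A3} allows $s$ eigenvalues above the cut and $t$ below it to be arbitrarily close. It is void when $s=r$ and $t=p-r$, which is our main case. Define
\[
h_{s,t}=1+\max\{\min(s+1,r),\ \min(t+1,p-r)\}.
\]
Then $h_{r,p-r}=h$, and $h_{1,1}=3$ whenever $p\ge3$.

\section{Deterministic limits of subspace aggregation}\label{sec:deterministic}

We first seek the best replacement for the good-node lemma when good nodes are accurate in excess risk but need not agree.

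\subsection{A centerpoint theorem on the Grassmann manifold}

Let $\U_1,\dots,\U_K\in\Gr(r,p)$ and $0\le m<K$. For $x\in\R^p$, let $q_+(x)$ be the $(m+1)$th largest of the numbers $\|P_{\U_k}^\perp x\|$, and let $q_-(x)$ be the $(m+1)$th largest of the numbers $\|P_{\U_k}x\|$. Thus $q_+(x)$ is small when all but $m$ reports nearly contain $x$, and $q_-(x)$ is small when all but $m$ are nearly orthogonal to it. In view of \eqref{eq:decomp}, we want a subspace that inherits every such relation.

\begin{theorem}[Grassmann centerpoints]\label{thm:center}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $K>pm$, then some $\U\in\{\U_1,\dots,\U_K\}$ satisfies, for all $x\in\R^p$,
\[
\|P_\U^\perp x\|\le2p\,q_+(x),\qquad\|P_\U x\|\le2p\,q_-(x).
\]
\item If $K>hm$, then some $\U\in\Gr(r,p)$ satisfies, for all $x\in\R^p$,
\[
\|P_\U^\perp x\|^2\le50p^7\|x\|\,q_+(x),\qquad\|P_\U x\|^2\le50p^7\|x\|\,q_-(x).
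\]
\end{enumerate}
\end{theorem}

For $r$ near $p/2$ and large $p$, part (ii) tolerates almost twice as many bad nodes as part (i), but it takes the square root of the error. The next result shows that this loss cannot be avoided.

\subsection{Three regimes}

Define
\[
\mathfrak R(K,m,\eps)=\inf_{\widetilde\U}\ \sup\ \E\,\Ex_\Sigma\{\widetilde\U(\U_1,\dots,\U_K)\}.
\]
The infimum is over possibly randomized rules. The supremum is over all $0\preceq\Sigma\preceq I$ and all reports such that $\Ex_\Sigma(\U_k)\le\eps$ for at least $K-m$ indices.

\begin{theorem}[Optimal good-node lemma]\label{thm:regimes}
For $0\le m<K$ and $0<\eps\le1$,
\[
\mathfrak R(K,m,\eps)\asymp
\begin{cases}
\eps,&K>pm,\\
\sqrt\eps,&hm<K\le pm,\\
1,&K\le hm.
\end{cases}
\]
The implied factors depend only on $p$ and are polynomial in $p$.
\end{theorem}

The middle regime occurs exactly for the ranks $2\le r\le p-2$. Its mechanism is visible when $p=4$ and $r=2$. Ask a plane to contain $\pm e_1+\theta e_3$ and to be orthogonal to $\pm e_2+\theta e_3$. Any three of these four requirements can be met with error $O(\theta^2)$. Together they ask the plane both to contain $\theta e_3$ and to be orthogonal to it, which forces an error of order $\theta$. If each quarter of the nodes ignores a different requirement, the server cannot tell which quarter is corrupted.

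Theorem~\ref{thm:center} is an existence statement. Its first part has an efficient version at a slightly lower threshold.

\begin{proposition}[Polynomial-time selection]\label{prop:peel}
If $K>(p+1)m$, a report satisfying Theorem~\ref{thm:center}(i) with $4p^{3/2}$ in place of $2p$ can be found with a number of arithmetic operations polynomial in $K$ and $p$.
\end{proposition}

\section{Breakdown for sample means and sample subspaces}\label{sec:sample}

Genuine PCA summaries carry more information than the reports in Theorem~\ref{thm:regimes}. The node means have covariance $\Sigma/b$. Centering also tilts $\widehat\U_k$ by an amount that depends on $\widehat\mu_k$ and on the sample eigengaps, so a report can reveal which eigenvalues are tied. We show that this information does not move the breakdown threshold.

\subsection{Lower bounds for every aggregator}

\begin{theorem}[Lower bounds for sample PCA]\label{thm:lower}
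Fix $p,r,s,t$ and $0<\eta<1/2$. Each statement below holds for every $K$ and every aggregator $\widetilde\U$, under some distribution and corruption satisfying \ref{A1}--\ref{A3}.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta\le1/(6p)$, then
\[
\Pbb\Bigl\{\Ex_\Sigma(\widetilde\U)\ge\frac{\eta}{24p\sqrt b}\Bigr\}\ge\frac12-e^{-K\eta^2/2}.
\]
\item Suppose $\eta>1/h_{s,t}$, and put $N=\lfloor1/\eta\rfloor+1$. There are positive constants $c,\Delta_0,b_0$, depending only on $p$ and $\eta$, such that for $\Delta\le\Delta_0$ and $b\ge b_0$,
\begin{equation}\label{eq:lower}
\Pbb\{\Ex_\Sigma(\widetilde\U)\ge c\}\ge\frac1N-e^{-K(\eta-1/N)^2/2}.
\end{equation}
\item Suppose that \ref{A3} is void, that $\eta>1/h$, and that \ref{A1} is strengthened to $\E\|X-\E X\|^{4+\delta}\le1$ for some $\delta>0$. Then \eqref{eq:lower} holds for $b\ge b_0$ with $c\,b^{-\delta/(8+2\delta)}$ in place of $c$, where $c$ and $b_0$ now also depend on $\delta$.
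\end{enumerate}
\end{theorem}

The adversary in the proof selects nodes at random and never looks at the data. Part (iii) shows that no finite number of moments restores the rate $b^{-1/2}$ above $1/h$.

The probability in \eqref{eq:lower} is nearly the largest possible. Indeed $1/N\ge\eta/(1+\eta)$, while a report drawn at random has excess risk at least $c$ with probability at most $\eta+O(b^{-1/2})$, because $\Ex_\Sigma(\widehat\U_k)\le2r\|\widehat\Sigma_k-\Sigma\|$. Above the threshold, combining many nodes is therefore barely more reliable in the worst case than trusting one.

\subsection{A matching high-probability bound}

\begin{theorem}[Optimal rate below the threshold]\label{thm:upper}
Suppose $\gamma=1/h_{s,t}-\eta>0$. There is an aggregator such that, under \ref{A1}--\ref{A3},
\[
\Pbb\Bigl\{\Ex_\Sigma(\widetilde\U)>\frac{Cp^9}{\gamma\Delta\sqrt b}\Bigr\}\le e^{-K\gamma^2/2},
\]
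where $C$ is a universal constant. When \ref{A3} is void, one may take $\Delta=1$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} identify $1/h$ as the gap-free breakdown threshold. With small $\Delta$ and a cluster away from both ends of the spectrum, the threshold is $1/\{\max(s,t)+2\}$. It runs through $1/3,1/4,\dots$ as the cluster grows.

The rate has no intermediate regime here. A sample eigenspace misses an eigenvector at spectral distance $g$ from the cut by an angle $O(b^{-1/2}/g)$. This is stronger than an excess risk of order $b^{-1/2}$, by exactly enough to absorb the square root in Theorem~\ref{thm:center}(ii).

The low threshold is a cost of the summary. If nodes send their whole covariance matrices, a geometric median of those matrices \citep{minsker} gives excess risk $O(b^{-1/2})$ for every $\eta<1/2$, with no eigengap.

\subsection{The scaled product median}

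For $p=3$ and $r=1$, Theorem~\ref{thm:upper} tolerates every fraction below $1/3$. The estimator \eqref{eq:median} tolerates none.

\begin{proposition}[Failure at every scale]\label{prop:median}
Let $r=1$ and $X\sim\Normal(0,\Sigma)$ with $\Sigma=\diag(1,1,1/2)$. Fix $0<\eta<1/2$, and let the first $\lfloor\eta K\rfloor$ nodes report $(0,\Span e_3)$. There is $c_\eta>0$ such that, with probability tending to one as $K,b\to\infty$, every minimizer in \eqref{eq:median} satisfies $\Ex_\Sigma(\widetilde\U_\alpha)\ge c_\eta$, simultaneously for all $\alpha\in(0,2)$.
\end{proposition}

The conclusion covers every data-driven calibration of $\alpha$. The proof also shows that, in this example, sufficiently strong downweighting of the Grassmann factor carries the estimate close to the planted direction.

\section{Conclusion}\label{sec:conclusion}

The breakdown fraction of one half in robust distributed PCA depends on the eigengap. In fixed dimension and without spectral assumptions, the limit for mean--subspace reports is $1/\{\max(r,p-r)+1\}$. When only the excess risks of honest reports are known, their accuracy can be preserved only below $1/p$.

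We have not optimized the powers of $p$, and we have not settled the boundary $\eta=1/h_{s,t}$ for sample PCA or the sharpness of the exponent in Theorem~\ref{thm:lower}(iii). It is also open whether fractions close to $1/h$ can be tolerated in time polynomial in $p$ when $r$ is near $p/2$.

\newpage
\appendix
\section*{Appendix}
\section{Proofs}

We write $P$ and $P^\perp$ for the projectors of the subspace under discussion. The rules used for the upper bounds are specified by semialgebraic conditions, so they admit measurable versions.

\subsection{Two geometric lemmas}

The first lemma is a form of the maximal-volume principle \citep{goreinov,awerbuch}.

\begin{lemma}\label{lem:volume}
Let $\X\subset\R^p$ be nonempty and compact, and let $n\ge1$. Suppose any $n+1$ elements of $\X$ lie within distance $\rho$ of a common $n$-dimensional subspace. Then there are $x_1,\dots,x_n\in\X$ such that every $x\in\X$ can be written as
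\[
x=\sum_{j=1}^nc_jx_j+e,\qquad|c_j|\le1,\quad\|e\|\le(n+1)\rho .
\]
\end{lemma}

\begin{proof}
Let $n'=\min(n,\dim\Span\X)$, and choose $x_1,\dots,x_{n'}\in\X$ spanning a parallelepiped of maximal volume $V>0$. Write $x=\sum_jc_jx_j+e$ with $e$ orthogonal to their span. Replacing $x_j$ by $x$ gives volume at least $|c_j|V$, so $|c_j|\le1$. If $n'<n$, then $e=0$ and we pad the list arbitrarily.

Otherwise put $x_0=x$. The projections of $x_0,\dots,x_n$ onto the common subspace are linearly dependent. Hence $\|\sum_ja_jx_j\|\le(n+1)\rho$ for some coefficients with $\max_j|a_j|=1$. One of these $n+1$ vectors is therefore within $(n+1)\rho$ of the span of the others. Their $(n+1)$-dimensional volume is thus at most $(n+1)\rho V$, and it equals $\|e\|V$.
\end{proof}

The second lemma reconciles containment constraints with orthogonality constraints.

\begin{lemma}\label{lem:glue}
Let $\X,\Z\subset\R^p$ be nonempty and compact, and let $L>0$. Say that $\U\in\Gr(r,p)$ fits $x\in\X$ if $\|P_\U^\perp x\|\le L$, and fits $z\in\Z$ if $\|P_\U z\|\le L$. Suppose that for each $z\in\Z$ some subspace fits $z$ and all of $\X$, and that for each $x\in\X$ some subspace fits $x$ and all of $\Z$. Then there is $\U\in\Gr(r,p)$ with
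\[
\|P_\U^\perp x\|^2\le25p^6L\|x\|\quad(x\in\X),\qquad\|P_\U z\|^2\le25p^6L\|z\|\quad(z\in\Z).
\]
\end{lemma}

\begin{proof}
Rescale so that $L=1$. Put $\phi(x)=x/\sqrt{\|x\|}$ and $\phi(0)=0$. If a subspace fits $x\in\X$, then
\begin{equation}\label{eq:phi}
\|P^\perp\phi(x)\|\le\min\{\|\phi(x)\|,1/\|\phi(x)\|\}\le1,
\end{equation}
and likewise for $\|P\phi(z)\|$ if it fits $z\in\Z$. Lemma~\ref{lem:volume} with $\rho=1$ therefore gives $x_1,\dots,x_r\in\phi(\X)$ and $z_1,\dots,z_{p-r}\in\phi(\Z)$.

\emph{Step 1: a bilinear bound.} Let $u=\sum_ic_ix_i$ and $v=\sum_ld_lz_l$ with all $|c_i|,|d_l|\le1$. We claim that
\begin{equation}\label{eq:bilinear}
|\langle u,v\rangle|\le p^2/2+p\max(\|u\|,\|v\|).
\end{equation}
Group the pairs $(x_i,z_l)$ by their shorter member:
\[
\langle u,v\rangle=\sum_ld_l\langle u^{(l)},z_l\rangle+\sum_ic_i\langle x_i,v^{(i)}\rangle,\qquad
u^{(l)}=\sum_{i:\|x_i\|\ge\|z_l\|}c_ix_i,\quad v^{(i)}=\sum_{l:\|z_l\|>\|x_i\|}d_lz_l .
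\]
Fix $l$ with $z_l\ne0$, and let $n$ be the number of terms in $u^{(l)}$. Take a subspace fitting all of $\X$ and the preimage of $z_l$. By \eqref{eq:phi},
\[
\|P^\perp u^{(l)}\|\le n/\|z_l\|,\qquad\|Pz_l\|\le\min(1,1/\|z_l\|).
\]
The terms omitted from $u^{(l)}$ are shorter than $z_l$, so $\|u^{(l)}\|\le\|u\|+(r-n)\|z_l\|$. Consequently
\[
|\langle u^{(l)},z_l\rangle|\le\|P^\perp u^{(l)}\|\|z_l\|+\|u^{(l)}\|\|Pz_l\|\le r+\|u\|.
\]
In the same way $|\langle x_i,v^{(i)}\rangle|\le p-r+\|v\|$. Summing and using $2r(p-r)\le p^2/2$ proves \eqref{eq:bilinear}.

\emph{Step 2: orthogonalization.} Let $M=[x_1,\dots,x_r]$. By the singular value decomposition, $MO$ has orthogonal columns for some orthogonal matrix $O$. Call these columns positive. Obtain $p-r$ negative vectors from $[z_1,\dots,z_{p-r}]$ in the same way. Entries of orthogonal matrices are at most one in absolute value, so \eqref{eq:bilinear} applies to each positive--negative pair.

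List the positive and negative vectors of length at least $4p^2$ as $w_1,w_2,\dots$, in order of decreasing length, and put $\bar w_i=w_i/\|w_i\|$. For $i<j$, \eqref{eq:bilinear} gives $|\langle\bar w_i,w_j\rangle|\le2p$, and hence $|\langle\bar w_i,\bar w_j\rangle|\le1/(2p)$. The Gram matrix of the $\bar w_i$ thus has smallest eigenvalue at least $1/2$. It follows that the projection of $w_j$ onto the span of its predecessors has squared length at most $2p(2p)^2\le(4p^2)^2$. Subtracting these projections yields mutually orthogonal vectors, at most $r$ of them positive and at most $p-r$ negative. Choose $\U\in\Gr(r,p)$ containing the former and orthogonal to the latter.

Every column of $MO$, long or short, is now within $4p^2$ of $\U$. Hence $\|P_\U^\perp M\|_F\le4p^2\sqrt r$. The representation in Lemma~\ref{lem:volume} gives $\|P_\U^\perp\phi(x)\|\le4p^2r+r+1\le5p^3$ for all $x\in\X$. Squaring proves the first inequality, and the second is symmetric.
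\end{proof}

\subsection{Proof of Theorem~\ref{thm:center}}

The functions $q_\pm$ are continuous and positively homogeneous. For $R>0$, let
\[
\X=\{x:q_+(x)\le1,\ \|x\|\le R\},\qquad\Z=\{z:q_-(z)\le1,\ \|z\|\le R\}.
\]
Say that a report accepts $x\in\X$ if $\|P^\perp x\|\le1$, and accepts $z\in\Z$ if $\|Pz\|\le1$. Each element is rejected by at most $m$ reports. Hence any $n$ elements are accepted by a common report whenever $K>nm$.

Since $h\le p$, both parts assume $K>hm$. Lemma~\ref{lem:volume} then applies to $\X$ with $n=r$ and to $\Z$ with $n=p-r$, giving $x_1,\dots,x_r$ and $z_1,\dots,z_{p-r}$. A report accepting all the $x_i$ has $\|P^\perp x\|\le2r+1\le2p$ on $\X$. A report accepting all the $z_l$ has $\|Pz\|\le2p$ on $\Z$.

If $K>pm$, one report accepts all $p$ vectors and satisfies both bounds. If only $K>hm$, some report accepts the $x_i$ together with any prescribed $z\in\Z$, and some report accepts the $z_l$ together with any prescribed $x\in\X$. Lemma~\ref{lem:glue} then applies with $L=2p$.

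In either case, let $R\to\infty$ and take a convergent subsequence of the resulting subspaces. The limit satisfies the same bounds with no restriction on norms. Applying them to $ax$ for every $a>0$ with $a\,q_\pm(x)\le1$ proves the theorem, including the case $q_\pm(x)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:regimes}}

\emph{Upper bounds.} Put $y_j=|\lambda_j-\lambda_r|^{1/2}u_j$, so that $\|y_j\|\le1$. By \eqref{eq:decomp}, $q_+(y_j)\le\sqrt\eps$ for $j\le r$ and $q_-(y_j)\le\sqrt\eps$ for $j>r$. The two parts of Theorem~\ref{thm:center} give excess risk at most $4p^3\eps$ and $50p^8\sqrt\eps$, respectively. The excess risk never exceeds $p$.

\emph{First regime.} All reports are admissible for each $\Sigma_i=\eps e_ie_i^T$, and $\sum_{i\le p}\Ex_{\Sigma_i}(\U)=(p-r)\eps$ for every $\U$. Hence $\mathfrak R\ge\eps/p$.

For the other regimes, suppose that $K\le Nm$, and that matrices $0\preceq\Sigma_1,\dots,\Sigma_N\preceq I$ and subspaces $\V_1,\dots,\V_N$ satisfy
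\begin{equation}\label{eq:config}
\Ex_{\Sigma_i}(\V_j)\le\eps\quad(i\ne j),\qquad\sum_{i=1}^N\Ex_{\Sigma_i}(\U)\ge a\quad\text{for all }\U.
\end{equation}
Fill the list of reports with at most $m$ copies of each $\V_j$. This list is admissible for every $\Sigma_i$, so $\mathfrak R\ge a/N$.

\emph{Third regime.} If $h=r+1$, take $\Sigma_i=e_ie_i^T$ and $\V_j=\Span\{e_i:i\le h,\ i\ne j\}$. If $h=p-r+1$, take $\Sigma_i=I-e_ie_i^T$ and $\V_j=\Span\{e_j,e_{h+1},\dots,e_p\}$. The excess risks are $\|P_\U^\perp e_i\|^2$ and $\|P_\U e_i\|^2$, respectively. Since $\tr P_\U=r$, \eqref{eq:config} holds with $N=h$ and $a=1$.

\emph{Second regime.} Here $h<p$, so $2\le r\le p-2$. Write $\R^p$ as an orthogonal sum $E\oplus F\oplus\Span\{v,w\}$, where $\dim E=r-1$, $\dim F=p-r-1$, and $v,w$ are orthonormal. Let $a_1,\dots,a_r\in E$ and $f_1,\dots,f_{p-r}\in F$ be the unit vertices of regular simplices centered at the origin. With $\theta^2=\sqrt\eps/p$, define
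\[
x_i=a_i+\theta v,\qquad z_l=f_l+\theta v,\qquad\Sigma_i=\tfrac12x_ix_i^T,\qquad\Sigma_{r+l}=I-\tfrac12z_lz_l^T .
\]
The excess risks are $\frac12\|P_\U^\perp x_i\|^2$ and $\frac12\|P_\U z_l\|^2$. Both the $x_i$ and the $z_l$ average to $\theta v$. By convexity,
\[
\sum_{i=1}^p\Ex_{\Sigma_i}(\U)\ge\frac{\theta^2}2\bigl\{r\|P_\U^\perp v\|^2+(p-r)\|P_\U v\|^2\bigr\}\ge\theta^2 .
\]
Now set
\[
\V_i=\Span(\{x_j:j\ne i\}\cup\{w\}),\qquad\V_{r+l}=\Span(\{z_j:j\ne l\}\cup\{w\})^\perp .
\]
The subspace $\V_i$ contains every $x_j$ with $j\ne i$. The Gram matrix of these vectors dominates that of the corresponding $a_j$, whose smallest eigenvalue is $1/(r-1)$. Also $\langle x_j,z_l\rangle=\theta^2$, and $w$ is orthogonal to all $x_j$ and $z_l$. Thus $\|P_{\V_i}z_l\|^2\le(r-1)^2\theta^4\le\eps$. Symmetrically, $\V_{r+l}$ is orthogonal to $z_j$ for $j\ne l$, and $\|P_{\V_{r+l}}^\perp x_i\|^2\le\eps$. So \eqref{eq:config} holds with $N=p$ and $a=\theta^2$, which gives $\mathfrak R\ge\sqrt\eps/p^2$. \qed

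\subsection{Proof of Proposition~\ref{prop:peel}}

From a finite set spanning a $d$-dimensional space, one can select in polynomial time $d$ elements that represent every element with coefficients in $[-2,2]$ \citep{awerbuch}. Fix orthonormal bases of every $\U_k$ and $\U_k^\perp$, and repeat the following $m$ times. Pick a remaining node $a$. Project the basis vectors of all remaining $\U_k$ onto $\U_a^\perp$, and select at most $p-r$ of them as above. Likewise project the basis vectors of the remaining $\U_k^\perp$ onto $\U_a$, and select at most $r$. Remove the group $G$ consisting of $a$ and the owners of the selected vectors. As $|G|\le p+1$, some report $\U$ survives all rounds, and we return it.

In each round, every basis vector of $\U$ equals $\sum_jc_jy_j+y'$. Here the $y_j$ are selected basis vectors, $|c_j|\le2$, $y'\in\U_a$, and $\|y'\|\le1+2(p-r)$. Taking inner products with $x$ gives
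\[
\|P_\U x\|\le4p^{3/2}\max_{k\in G}\|P_{\U_k}x\|.
\]
The $m$ groups and the returned node form $m+1$ disjoint sets. One of them contains no node with $\|P_{\U_k}x\|>q_-(x)$, which proves the bound on $\|P_\U x\|$. The bound on $\|P_\U^\perp x\|$ is symmetric. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: reduction to overlapping report laws.} We use a many-hypothesis version of the standard contamination argument \citep{chengao}. Let $Q_1,\dots,Q_N$ be the laws of one honest report under distributions with covariances $\Sigma_i$, where $\sum_i\Ex_{\Sigma_i}(\U)\ge a$ for all $\U$. Suppose that $Q_i\le\Lambda$ for all $i$, where the measure $\Lambda$ has mass at most $1/(1-\eta')$ and $0<\eta'<\eta$.

Normalizing $\Lambda$ gives a probability measure $Q=(1-\eta')Q_i+\eta'B_i$, with each $B_i$ a probability measure. Under hypothesis $i$, the adversary marks nodes independently with probability $\eta'$ and draws their reports from $B_i$. It abstains if more than $\eta K$ nodes are marked. Without abstention, the reports would have law $Q^{\otimes K}$ for every $i$. Every output has $\Ex_{\Sigma_i}\ge a/N$ for some $i$. By Hoeffding's inequality, some $i$ therefore satisfies
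\begin{equation}\label{eq:overlap}
\Pbb_i\{\Ex_{\Sigma_i}(\widetilde\U)\ge a/N\}\ge1/N-e^{-2K(\eta-\eta')^2}.
\end{equation}

For part (i), take two centered Gaussian distributions with
\[
\Sigma_\pm=\frac1{6p}\diag(3,\dots,3,\,2\pm g,\,2\mp g,\,1,\dots,1),\qquad g=\frac\eta{2\sqrt b},
\]
where the perturbed entries have indices $r$ and $r+1$. They satisfy \ref{A1} and \ref{A3}. The Kullback--Leibler divergence between the node samples is at most $bg^2$, so $\TV(Q_+,Q_-)\le\eta/2$. We may take $\Lambda=\max(Q_+,Q_-)$ and $\eta'=\eta/2$. The terms of \eqref{eq:decomp} involving $e_r$, with $\lambda=1/(3p)$, give $a=g/(6p)$. Now \eqref{eq:overlap} with two hypotheses proves (i).

\emph{Step 2: the hypotheses for part (ii).} From now on $N=\lfloor1/\eta\rfloor+1$, so $3\le N\le h_{s,t}$ and $1/N<\eta$. Hypothesis $i\in\{1,\dots,N\}$ assigns a level $\ell_j\in\{-1,0,1\}$ to each coordinate.

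Suppose first that $N\le1+\min(t+1,p-r)$. Fix a set $H$ of $r-1$ indices larger than $N$. Give level $1$ to $H$, level $0$ to $\{1,\dots,N\}\setminus\{i\}$, and level $-1$ to all other coordinates. Put $J_j=H\cup\{j\}$ for $j\le N$.

Otherwise $N\le1+\min(s+1,r)$. Use the same recipe with $|H|=p-r-1$, reverse the signs of all levels, and let $J_j$ be the complement of $H\cup\{j\}$.

In both cases $|J_j|=r$, and these sets do not depend on $i$. The $r$th and $(r+1)$th largest levels are $0$. At least $r-s$ levels equal $1$, and at least $p-r-t$ equal $-1$.

Let $0<g\le1/2$ with $g\sqrt b\ge1$. Put $\beta_{jl}=1$ if $\ell_j=\ell_l$, and $\beta_{jl}=g\sqrt b$ otherwise. For constants $\kappa,R>0$ chosen below, define a symmetric measure of mass $1/\kappa$ by
\[
\nu(dw)=\frac\kappa{2|w|}\mathbf 1\{R\le|w|\le Re^{1/\kappa^2}\}\,dw .
\]
For large $b$, generate $X$ as follows. For each pair $j<l$, with probability $\nu(dw)/b$, it is the \emph{rare} observation
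\[
X=\pm(\beta_{jl}|w|)^{1/2}\{e_j+\operatorname{sign}(w)e_l\}
\]
with a fair sign and mark $w$. With the remaining probability it is the \emph{ordinary} observation $X=\{p(1+g\ell_\iota)\}^{1/2}\xi e_\iota$, where $\iota$ is uniform on $\{1,\dots,p\}$ and $\xi$ is an independent standard normal. The rare observations will hide the ties from the server.

The vector $X$ is centered and has diagonal covariance. With constants depending on $p$ and $\nu$,
\begin{equation}\label{eq:moments}
\E X_j^2=1+g\ell_j+O(gb^{-1/2}),\qquad\E\|X\|^4\le3p^2(1+g)^2+O(g^2).
\end{equation}

Let $\pi$ be the compound Poisson law with intensity $\nu$. For $|J|=r$ and $\tau\in\R^{J^c\times J}$, write
\[
\U(J,\tau)=\{(v,b^{-1/2}\tau v):v\in\R^J\}\subset\R^J\oplus\R^{J^c}.
\]
Let $\bar Q_i$ be the law of $(b^{-1/2}Z,\U(J_j,\tau))$ when $Z\sim\Normal(0,I)$, $j$ is uniform on $\{1,\dots,N\}\setminus\{i\}$, and the entries of $\tau$ have law $\pi$, all independently. Steps 3--5 prove the following.

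\medskip\noindent\textbf{Claim.} \emph{For every $\zeta>0$ there are $\kappa,R,g_0,M>0$ such that $\TV(Q_i,\bar Q_i)\le\zeta$ for all $i$ whenever $g\le g_0$ and $g\sqrt b\ge M$.}\medskip

It suffices to find $\kappa,R$ for which $\limsup\TV(Q_i,\bar Q_i)\le\zeta/2$ along every sequence with $g\to0$ and $g\sqrt b\to\infty$. Limits in Steps 3 and 4 are taken along such a sequence, with $\nu$ fixed.

\emph{Step 3: the sample moments.} For one node with observations $X_1,\dots,X_b$, put
\[
Z=\sqrt b\,\widehat\mu,\qquad G_j=\sqrt b\Bigl(\frac1b\sum_{n=1}^bX_{nj}^2-1-g\ell_j\Bigr),
\]
and let $W_{jl}=W_{lj}$ be the sum of the marks for the pair $\{j,l\}$. Then, exactly,
\begin{equation}\label{eq:entries}
\widehat\Sigma_{jj}=1+g\ell_j+\frac{G_j}{\sqrt b}-\frac{Z_j^2}b,\qquad\widehat\Sigma_{jl}=\frac{\beta_{jl}W_{jl}-Z_jZ_l}b\quad(j\ne l).
\end{equation}
We show that $(Z,G,W)$ converges in total variation to independent components
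\begin{equation}\label{eq:limit}
Z\sim\Normal(0,I),\qquad G\sim\Normal(0,3pI-\mathbf 1\mathbf 1^T),\qquad W_{jl}\sim\pi\quad(j<l).
\end{equation}
The numbers of rare observations for the different pairs converge in total variation to independent Poisson variables. This gives the limit of $W$.

For the ordinary observations we use Prokhorov's theorem; see \citet{bally}. It states that normalized sums of centered i.i.d.\ vectors with finite nonsingular covariance converge to their Gaussian limit in total variation if some convolution power has a nonzero absolutely continuous component. Apply it to $(Y_j,Y_j^2-1)_{j\le p}$ with $Y=\sqrt p\,\xi e_\iota$, whose covariance is that of $(Z,G)$ in \eqref{eq:limit}. The sum of $2p$ copies has a density on the event that each coordinate is chosen twice, because $(\xi_1+\xi_2,\xi_1^2+\xi_2^2)$ has a density.

Given a bounded number of rare observations, $(Z,G)$ is an affine image of the normalized sum over the ordinary ones. Its linear part tends to the identity. Its shift is $O(g+b^{-1/4})$, uniformly in the marks and signs. This proves \eqref{eq:limit}, including independence. The report is a function of $(Z,G,W)$ through \eqref{eq:entries}. At a cost of $o(1)$ in total variation, we may therefore give $(Z,G,W)$ the law \eqref{eq:limit}.

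\emph{Step 4: the sample eigenspace.} Let $J$ index the $r$ largest pairs $(\ell_j,G_j)$ in lexicographic order. By exchangeability of $G$, the set $J$ is uniform on $\{J_j:j\ne i\}$, and it is independent of $(Z,W)$. Condition on $Z$, $G$, and the entries of $W$ within $J$ and within $J^c$. The remaining block $\omega=(W_{lj})_{l\in J^c,j\in J}$ has $D=r(p-r)$ independent entries with law $\pi$.

Partition $\widehat\Sigma$ according to $(J,J^c)$, and put $T=b^{-1/2}\tau$. The subspace $\U(J,\tau)$ is invariant under $\widehat\Sigma$ if and only if
\[
\widehat\Sigma_{21}+\widehat\Sigma_{22}T-T\widehat\Sigma_{11}-T\widehat\Sigma_{12}T=0 .
\]
Multiply entry $(l,j)$ by $b/\beta_{lj}$. For bounded $\omega$, all off-diagonal entries in \eqref{eq:entries} are $O(gb^{-1/2})$, and $\beta_{lj}\ge1$. The equation therefore becomes
\begin{equation}\label{eq:riccati}
\omega_{lj}-c_{lj}-a_{lj}\tau_{lj}+\rho_{lj}(\omega,\tau)=0,\qquad
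(a_{lj},c_{lj})=\begin{cases}(G_j-G_l,\ Z_jZ_l),&\ell_j=\ell_l,\\(\ell_j-\ell_l,\ 0),&\ell_j\ne\ell_l.\end{cases}
\end{equation}
Here $\rho_{lj}$ is a polynomial of degree at most three whose coefficients tend to zero, and $a_{lj}>0$ almost surely. By the contraction principle and the implicit function theorem, on each ball of values of $\omega$ equation \eqref{eq:riccati} eventually has a solution $\tau(\omega)$ that converges in $C^1$ to the affine bijection
\[
\tau^*_{lj}(\omega)=(\omega_{lj}-c_{lj})/a_{lj}.
\]

This solution gives the leading eigenspace. Indeed, the restriction of $\widehat\Sigma$ to $\U(J,\tau)$ is represented by $\widehat\Sigma_{11}+\widehat\Sigma_{12}T$. This matrix and $\widehat\Sigma$ differ by $o(b^{-1/2})$ from the diagonal parts of $\widehat\Sigma_{11}$ and $\widehat\Sigma$, respectively. The diagonal entries indexed by $J$ exceed the others by at least a positive multiple of $b^{-1/2}$. By Gershgorin's theorem, the restriction carries the $r$ largest eigenvalues.

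By change of variables, local $C^1$ convergence to an affine bijection implies total variation convergence of the images of any finite absolutely continuous measure. This is immediate for continuous compactly supported densities and extends by approximation in $L^1$. The law of $\omega$ is absolutely continuous apart from mass at most $De^{-1/\kappa}$. Averaging over the conditioning variables gives
\begin{equation}\label{eq:tv}
\limsup\TV(Q_i,\bar Q_i)\le De^{-1/\kappa}+\E\sum_{l\in J^c,\,j\in J}d(a_{lj},c_{lj}),
\end{equation}
where $d(a,c)$ is the total variation distance between the laws of $(V-c)/a$ and $V$ for $V\sim\pi$.

\emph{Step 5: choice of $\nu$.} The law $\pi$ is nearly invariant under affine maps. The variable $V/a$ is compound Poisson, and its intensity differs from $\nu$ by total mass at most $2\kappa|\log a|$. Coupling the two Poisson processes gives
\[
d(a,c)\le\min(1,2\kappa|\log a|)+d(1,c).
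\]
The law of $V/R$ does not depend on $R$, and it has a density apart from an atom of mass $e^{-1/\kappa}$. Continuity of translations in $L^1$ gives $\limsup_{R\to\infty}d(1,c)\le e^{-1/\kappa}$. The law of the coefficients $(a_{lj},c_{lj})$ does not depend on $\nu$. By dominated convergence, choosing first $\kappa$ small and then $R$ large makes the right side of \eqref{eq:tv} at most $\zeta/2$. This proves the Claim.

\emph{Step 6: conclusion.} Let $\bar Q$ be defined like $\bar Q_i$, with $j$ uniform on all of $\{1,\dots,N\}$. Then
\[
Q_i\le\Lambda:=\frac N{N-1}\bar Q+\sum_{j=1}^N(Q_j-\bar Q_j)_+ ,
\]
and $\Lambda$ has mass at most $N/(N-1)+N\zeta$. Put $\eta'=(\eta+1/N)/2$, and choose $\zeta$ so small that this mass is at most $1/(1-\eta')$.

Fix a sufficiently small $g\le g_0$, take $b$ large, and divide $X$ by $2\sqrt p$. Rescaling does not affect the overlap of the report laws. By \eqref{eq:moments}, \ref{A1} holds, and variances at different levels differ by at least $\Delta_0=g/(8p)$. The counts in Step 2 give \ref{A3} for $\Delta\le\Delta_0$.

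In the first case of Step 2, each coordinate outside $H$ has level $-1$ under some hypothesis. Thus \eqref{eq:decomp} gives
\[
\sum_i\Ex_{\Sigma_i}(\U)\ge\Delta_0\sum_{l\notin H}\|P_\U e_l\|^2\ge\Delta_0(r-|H|)=\Delta_0 .
\]
The second case is the same with $P_\U^\perp$ and $p-r$. Now \eqref{eq:overlap} proves (ii) with $c=\Delta_0/N$.

For (iii), take $g=b^{-\delta/(8+2\delta)}$. Then $g\to0$ and $g\sqrt b=b^{2/(4+\delta)}\to\infty$, so the Claim applies for large $b$. The rare observations contribute $O\{b^{-1}(g\sqrt b)^{2+\delta/2}\}=O(1)$ to $\E\|X\|^{4+\delta}$. After rescaling by a constant, the same argument applies with $\Delta_0$ a constant multiple of $g$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\eps=4/(\gamma\sqrt b)$. Call a node \emph{compatible} with a symmetric matrix $S$ if its reported subspace is a leading $r$-dimensional eigenspace of some symmetric $S'$ with $\|S'-S\|\le\eps$. Call $S$ \emph{plausible} if $0\preceq S\preceq I$, it satisfies \ref{A3}, and fewer than $K/h_{s,t}$ nodes are incompatible with it. The plausible matrices form a compact set, and any $h_{s,t}$ of them have a common compatible node.

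By \ref{A1}, $\Sigma\preceq I$ and $\E\|\widehat\Sigma_k-\Sigma\|\le b^{-1/2}+b^{-1}$. Hence $\Pbb(\|\widehat\Sigma_k-\Sigma\|>\eps)\le\gamma/2$. By Hoeffding's inequality and \ref{A2}, $\Sigma$ is plausible with probability at least $1-e^{-K\gamma^2/2}$. It suffices to show that, whenever plausible matrices exist, some $\U$ satisfies
\begin{equation}\label{eq:goal}
\Ex_S(\U)\le300p^9\eps/\Delta\qquad\text{for all plausible }S.
\end{equation}
The aggregator returns such a $\U$, and returns an arbitrary subspace if no matrix is plausible. Put $L_0=\sqrt p/\Delta$. We may assume $2\eps L_0\le1/2$, since otherwise \eqref{eq:goal} holds for every $\U$.

\emph{Step 1: constraints.} Let $S$ range over the plausible matrices and $(\lambda,u)$ over their eigenpairs with $\|u\|=1$. Define the compact sets
\[
\X=\Bigl\{\frac{\lambda-\lambda_{r+1}(S)}{2\eps}u:\lambda\ge\lambda_{r+1}(S)\Bigr\},\qquad
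\Z=\Bigl\{\frac{\lambda_r(S)-\lambda}{2\eps}u:\lambda\le\lambda_r(S)\Bigr\}.
\]
Their elements have norm at most $1/(2\eps)$. For a node compatible with $S$, we argue as in \citet{davis}. We have $(\lambda I-S')P^\perp u=P^\perp(S-S')u$, and $S'$ is at most $\lambda_{r+1}(S)+\eps$ on the range of $P^\perp$. Therefore $\{\lambda-\lambda_{r+1}(S)\}\|P^\perp u\|\le2\eps$. Thus $\|P^\perp x\|\le1$ for each $x\in\X$ arising from $S$. Similarly $\|Pz\|\le1$ for each $z\in\Z$ arising from $S$.

\emph{Step 2: a few matrices control $\X$.} We find at most $h_{s,t}-1$ plausible matrices such that every node compatible with all of them has
\begin{equation}\label{eq:control}
\sup_{x\in\X}\|P^\perp x\|\le L:=6pL_0 .
\end{equation}
If $s\ge r-1$, then $h_{s,t}\ge r+1$. Lemma~\ref{lem:volume} applies to $\X$ with $n=r$ and $\rho=1$. The matrices that produce $x_1,\dots,x_r$ give \eqref{eq:control}.

If $s\le r-2$, then $h_{s,t}\ge s+2$. Fix a plausible $S_0$. Let $F$ be the span of its first $r-s$ eigenvectors, with projector $\Pi$. Consider a node compatible with $S_0$ that reports $\U$. Step 1 and \ref{A3} give $\|P^\perp\Pi\|\le2\eps L_0\le1/2$. Hence $PF$ has dimension $r-s$, and its orthogonal complement $\V$ in $\U$ has dimension $s$. Also $\|P^\perp\Pi x\|\le L_0$ for all $x\in\X$.

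Suppose $x\in\X$ satisfies $\|P^\perp x\|\le1$, and put $y=(I-\Pi)x$. Then $\|P^\perp y\|\le1+L_0$. For $f\in F$,
\[
|\langle y,Pf\rangle|=|\langle y,P^\perp f\rangle|\le L_0\|f\|\le2L_0\|Pf\|.
\]
So $y$ lies within $1+3L_0$ of $\V$. Any $s+1$ plausible matrices share a compatible node with $S_0$. Lemma~\ref{lem:volume} therefore applies to $(I-\Pi)\X$ with $n=s$ and $\rho=1+3L_0$. Take $S_0$ and the $s$ matrices that produce the selected vectors. A node compatible with these has
\[
\|P^\perp x\|\le L_0+s(1+L_0)+(s+1)(1+3L_0)\le L\qquad(x\in\X),
\]
which is \eqref{eq:control}.

\emph{Step 3: conclusion.} Replacing each $S$ by $I-S$ and each report by its orthogonal complement exchanges $(r,s,\X)$ with $(p-r,t,\Z)$. Step 2 thus also gives at most $h_{s,t}-1$ matrices that control $\Z$. Either list can be extended by one arbitrary plausible matrix and still has a common compatible node. This verifies the hypothesis of Lemma~\ref{lem:glue}. For the resulting $\U$ and every plausible $S$ with eigenpairs $(\lambda_j,u_j)$,
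\[
(\lambda_j-\lambda_{r+1})\|P_\U^\perp u_j\|^2\le50p^6L\eps\quad(j\le r),\qquad(\lambda_r-\lambda_j)\|P_\U u_j\|^2\le50p^6L\eps\quad(j>r).
\]
Summing in \eqref{eq:decomp} gives \eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:median}}

Put $z=\sqrt b\,\mu$ and $Z_k=\sqrt b\,\widehat\mu_k$, using the reported values. For a weight $\rho\in(0,1)$ determined by $\alpha$ and $b$, the objective is proportional to
\[
F(z,\U)=\frac1K\sum_k\{\rho\|z-Z_k\|^2+(1-\rho)d_{\Gr}(\U,\widehat\U_k)^2\}^{1/2}.
\]
Let $\U_*=\Span e_3$. The latitude of a line is its angle $\varphi$ with $e_3^\perp$. Its distance from $\U_*$ is $\pi/2-\varphi$, and its excess risk is $\frac12\sin^2\varphi$. Write $\sum'$ for sums over honest nodes. Their $Z_k$ are i.i.d.\ $\Normal(0,\Sigma)$. With probability tending to one, the bad fraction is at least $\eta/2$ and
\[
\frac1K{\sum}'\|Z_k\|\le2,\qquad\frac1K{\sum}'\|Z_k\|^{-1}\le2,\qquad\Bigl\|\frac1K{\sum}'\frac{Z_k}{\|Z_k\|}\Bigr\|\le\frac\eta4 .
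\]
Work on this event, and let $(z,\U)$ be a minimizer with latitude $\varphi$.

\emph{Case 1: $1-\rho\le(\eta/16)^2$.} An honest summand is at least $\sqrt\rho\,(\|Z_k\|-\langle z,Z_k\rangle/\|Z_k\|)$ at $(z,\U)$. It is at most $\sqrt\rho\,\|Z_k\|+2(1-\rho)/\|Z_k\|$ at $(0,\U_*)$. The bad summands vanish at $(0,\U_*)$, and at $(z,\U)$ they contribute at least $\frac\eta4\{\sqrt\rho\,\|z\|+\sqrt{1-\rho}\,d_{\Gr}(\U,\U_*)\}$. Hence
\[
0\ge F(z,\U)-F(0,\U_*)\ge\frac\eta4\sqrt{1-\rho}\,d_{\Gr}(\U,\U_*)-4(1-\rho).
\]
So $d_{\Gr}(\U,\U_*)\le16\sqrt{1-\rho}/\eta\le1$, and $\varphi\ge\pi/2-1$.

\emph{Case 2: $1-\rho>(\eta/16)^2$.} From $F(z,\U)\le F(0,\U_*)\le4$ we get $\sqrt\rho\,\|z\|\le8/\eta$. Suppose $\varphi\le\delta$, where $\delta\le\pi/8$. Keep $z$ fixed and move $\U$ along its meridian to latitude $2\delta$. As a function of $d=d_{\Gr}(\U,\U_*)\in[\pi/4,\pi/2]$, a bad summand has derivative at least $(\eta/16)^2(\pi/4)/(8/\eta+2)$. The bad nodes therefore lower $F$ by at least $c'_\eta\delta$, for some $c'_\eta>0$.

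For an honest node, let $\psi_k$ be the latitude of $\widehat\U_k$. Let $\vartheta_k\in[0,\pi/2]$ be the angle between the projections of $\U$ and $\widehat\U_k$ onto $e_3^\perp$. The distance to $\widehat\U_k$ is at least $\vartheta_k-\psi_k$ before the move, and at most $(\vartheta_k^2+4\delta^2)^{1/2}+\psi_k$ after it. Each summand is nondecreasing and $1$-Lipschitz in that distance.

Since $\widehat\Sigma_k\to\Sigma$ in probability, $\E\psi_k\to0$. By rotational symmetry, the projected honest lines are i.i.d.\ uniform. The uniform law of large numbers over the longitude of $\U$ bounds the increase due to honest nodes by
\[
\frac2\pi\int_0^{\pi/2}\{(\vartheta^2+4\delta^2)^{1/2}-\vartheta\}\,d\vartheta+o_p(1)=O\{\delta^2\log(1/\delta)\}+o_p(1),
\]
uniformly in $\rho$, $z$ and $\U$. For a small fixed $\delta=\delta(\eta)$, this is below $c'_\eta\delta$ with probability tending to one, which contradicts minimality. Thus $\varphi\ge\delta$ in both cases, and we take $c_\eta=\frac12\sin^2\delta$. \qed

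\end{document}
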